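# How Infinitely Wide Neural Networks Can Undercut Every Finite One – a Lavrentiev Gap for Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** On finitely many data points, training a wide ReLU neural network (NN) with $\ell^2$-regularization amounts to penalizing the learned function by a functional $P$. It is tempting to read $P(f)$ as the least squared parameter norm of a network computing $f$. For one hidden layer this is correct whenever $f$ is a finite network. We prove that it fails as soon as there are two ReLU layers. For an explicit network with three inputs, twelve hidden neurons and one output, the cost of every equivalent finite network exceeds $P(f)$ by a fixed margin, whatever its width. Hence the limits of infinite width and infinite data do not commute. We also show that a cheapest finite network need not exist. When it exists, its width is not bounded by any computable function of the given network.

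## 1 Introduction

The inductive bias of a wide NN is easiest to discuss in function space. Heiss, Teichmann and Wutte (2021) showed that, for deep ReLU networks with any number of outputs, $\ell^2$-regularization of the parameters is equivalent to regularization by a functional $P$. This functional is defined through layers with infinitely many neurons. Nevertheless, on $N$ data points its optimum is reached at a finite width, which depends on $N$.

We ask how far this equivalence can be pushed. Suppose that the target $f$ is itself a small network. Is $P(f)$ the cost of some finite network computing $f$, or at least the infimum of such costs? Can the size of $f$ take the place of $N$ in the width bound? For one hidden layer all three answers are yes. We show that for every deep architecture all three are no.

### 1.1 Related Work

Savarese et al. (2019) and Ongie et al. (2020) compute the cost for one hidden layer from the second derivative and from the Radon transform. Our Proposition 6 is a variant of their arguments, included for contrast.

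For deep networks, Jacot et al. (2022) reduce the sufficient width to $N(N+1)$ and give data that require $N^2/4$ neurons. Ongie and Parhi (2026) obtain the bound $N^2$, which Shenouda et al. (2024) had proved for one hidden layer. These results concern finite data sets and give no bound that is uniform in $N$.

Two definitions of the cost of a function are in use. Jacot (2023) takes a minimum over the finite networks that compute it exactly. Parkinson et al. (2024) and Ongie and Parhi (2026) also admit limits of networks, the latter through a lower semicontinuous envelope. To our knowledge, it was not known whether the two definitions agree on finite deep networks, or whether the minimum in the first exists.

A strict difference between the infima of a variational problem over a class and over a dense subclass is named after Lavrentiev (1927). Rezaei and Wojtowytsch (2026) study energy gaps between Barron and Lipschitz functions. Our gap is of a different kind, since the function and the depth are fixed and only the representation varies.

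We borrow the path-norm bound of Neyshabur et al. (2015), the cost of deep linear networks (Dai et al., 2021), and its application to Jacobians (Jacot, 2023). Simulating machines by piecewise linear maps is classical (Koiran et al., 1994). In our construction nothing is iterated: the run of the machine appears in the weights of a minimizer.

### 1.2 Contribution

- We exhibit a finite network $f$ for which $P(f)$ is strictly below the infimum over finite networks. This holds for every deep architecture, with or without regularized biases. For ReLU bottlenecks we find the exact order of the gap (Theorem 3).
- We construct multi-task networks of one fixed size whose cheapest representation needs a neuron for each step of a given counter machine (Theorem 4).
- We deduce that large width and large sample size cannot be interchanged in the training objective (Corollary 7).

## 2 Setting and Notation

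We write $\sigma(s)=\max(0,s)$. Unmarked norms are Euclidean or Frobenius norms.

**Definition 1 (Architecture).** A network $\mathcal{NN}_\theta$ consists of $L$ affine maps with weight matrices $W_1,\dots,W_L$. Each of the hidden layers $1,\dots,L-1$ is either a ReLU layer or a linear layer, and layer 1 is a ReLU layer. The *architecture* fixes $L$ and these types, but not the widths. It is *deep* if it has at least two ReLU layers. The *cost* $\|\theta\|^2$ is the sum of squares of all weights and biases.

The stacked networks of Heiss et al. (2021), with $k$ stacks and identity link, have $L=2k$. Their odd layers are ReLU layers. Their even layers, the bottlenecks, have an activation $\tilde\sigma$, which we take to be ReLU or linear. They are deep if $k\ge2$.

**Definition 2 (Two costs).** For a fixed architecture, let
$$P^{\rm fin}(f):=\inf\{\|\theta\|^2:\ \mathcal{NN}_\theta=f,\ \text{all widths finite}\}.$$
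For stacked networks, $P$ is the functional of Heiss et al. (2021, Appendix B), with any bottleneck dimensions. It is the minimum of $\sum_j(2|\mu_j|+\|c_j\|^2)$ over all factorizations $f=h_k\circ\tilde\sigma\circ\dots\circ\tilde\sigma\circ h_1$ with
$$h_j(x)=c_j+\int w\,\sigma(v\cdot x-r)\,d\mu_j((v,r),w).\tag{1}$$
Here $\mu_j$ is a positive measure on pairs of unit vectors, of total mass $|\mu_j|$. For other architectures, $P$ denotes the lower semicontinuous envelope of $P^{\rm fin}$ under locally uniform convergence.

A finitely supported $\mu_j$ gives a finite stack of cost $2|\mu_j|+\|c_j\|^2$. By discretizing measures, upper bounds obtained from (1) therefore hold for the envelope as well.

## 3 Characterizing the Cost of a Finite Network

For $t\in\mathbb R$, $x\in\mathbb R^2$ and $\eta>0$, let
$$g_0(x)=\sum_{i=1}^2\big(10\,\sigma(|x_i|-4)-|x_i|\big),\qquad g_1(x)=1+\tfrac12x_1-|x_1|-|x_2|,$$
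$$f_\eta(t,x)=\tfrac12\sigma\big(\eta g_0(x)-|t|\big)+\tfrac12\sigma\big(\eta g_1(x)-|t|\big).$$
This network has ten neurons in its first ReLU layer and two in its second. Every deep architecture can compute it with finite widths.

**Theorem 3.** *There is an absolute constant $C$ such that, for every deep architecture and every $0<\eta\le L^{-2}$,*
$$P(f_\eta)\le L+C\eta\qquad\text{and}\qquad P^{\rm fin}(f_\eta)\ge L+\frac1{160}\Big(\frac\eta L\Big)^{2/3}.$$
*In particular, $P(f_\eta)<P^{\rm fin}(f_\eta)$ for small $\eta$, and $P^{\rm fin}$ is not lower semicontinuous on the set of finite networks. If the first three hidden layers are ReLU layers, then $P^{\rm fin}(f_\eta)\le L+C\eta^{2/3}$, so the exponent is sharp.*

*Proof.* See Appendix A. The main step is Lemma 11. ∎

The second theorem concerns the existence of a cheapest finite network. A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N_0$. In each non-halting state it either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Its input is the initial vector of counters. There is a fixed machine whose halting problem is undecidable (Minsky, 1967).

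**Theorem 4.** *Fix a deep architecture and a counter machine. There are $d,\bar n\in\mathbb N$ and an algorithm that computes, from each input $c$, a network $f_c:\mathbb R^d\to\mathbb R^d$ with algebraic weights and widths at most $\bar n$, together with the algebraic number $P^{\rm fin}(f_c)$, such that:*

1. *The infimum defining $P^{\rm fin}(f_c)$ is attained if and only if the machine halts on $c$.*
2. *If the machine halts after $T$ steps, every minimizer has more than $T$ neurons in its first hidden layer.*

*Proof.* See Appendix B. ∎

Thus the optimal width has no computable bound, even when the optimal cost is known exactly.

**Remark 5 (No regularization on biases).** Our lower bounds use only the weight matrices. Both theorems therefore remain true when the biases are not penalized.

## 4 Discussion of Depth

### 4.1 Single Stacks

**Proposition 6.** *Let $L=2$ and let $f:\mathbb R^{d_{\rm in}}\to\mathbb R^{d_{\rm out}}$ be a network with $n$ neurons. Then $P(f)=P^{\rm fin}(f)$, and this value is attained with at most $2n+2(d_{\rm in}+1)d_{\rm out}+4$ neurons.*

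*Proof.* Write an optimal representation as $c+\int\sigma(u\cdot(x,1))\,dm(u)$, where $m$ is a vector measure on the sphere. Let $m_0$ be the measure of the given network. Since $2\sigma(s)=|s|+s$, the function $\int|u\cdot(x,x_0)|\,d(m-m_0)$ is linear on $\{x_0>0\}$. It is even and continuous, so it is a multiple of $|x_0|$.

The cosine transform is injective on even measures (Schneider, 2014, Section 3.5). Hence $m$ is odd outside $n+1$ antipodal pairs. That remainder contributes a linear function of $(x,1)$. By Carathéodory's theorem it can be replaced, at equal mass, by $(d_{\rm in}+1)d_{\rm out}+1$ antipodal pairs. ∎

### 4.2 Deep Stacked NNs

A second ReLU layer hides the first wherever its pre-activation is negative. In Theorem 3, the visible part of the plane $t=0$ consists of an island and a mainland that surrounds it. An infinitely wide layer can produce a compactly supported bump, so it can tilt the island and leave the mainland unchanged. A finite layer cannot, because each of its kinks is an entire line and must cross the mainland. A finite network therefore has to switch off neurons in a later layer, which is more expensive.

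Theorem 4 uses multi-task learning. For suitable targets, sharing neurons among the outputs forces the outgoing weights of each neuron to be a fixed linear function of its incoming weights. The regions in which the tasks vanish then impose linear equations on the distribution of neurons. We choose these equations so that a neuron for one configuration of the machine requires a neuron for the next.

## 5 Connection to Training

Fix $\lambda>0$ and a dense sequence $(x_i)$ in $\mathbb R^3$; Gaussian samples are almost surely dense. Let
$$J(n,N)=\min_\theta\Big(\sum_{i=1}^N\big(\mathcal{NN}_\theta(x_i)-f_\eta(x_i)\big)^2+\lambda\|\theta\|^2\Big),$$
where all hidden layers have width $n$.

**Corollary 7.** *For every deep architecture and all small $\eta$,*
$$\lim_{N\to\infty}\lim_{n\to\infty}J(n,N)\le\lambda P(f_\eta)<\lambda P^{\rm fin}(f_\eta)=\lim_{n\to\infty}\lim_{N\to\infty}J(n,N).$$

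*Proof.* The limits exist by monotonicity. The first inequality holds because $f_\eta$ is a locally uniform limit of finite networks whose costs tend to at most $P(f_\eta)$. Exact representations show that the last limit is at most $\lambda P^{\rm fin}(f_\eta)$.

Conversely, fix $n$ with $\lim_NJ(n,N)<\infty$, and let $\theta$ be a limit point of minimizers. Its squared errors at the $x_i$ are summable. Every open set contains infinitely many $x_i$, so $\mathcal{NN}_\theta=f_\eta$. Hence $\lim_NJ(n,N)\ge\lambda\|\theta\|^2\ge\lambda P^{\rm fin}(f_\eta)$. ∎

So the width needed to come within a small constant of the optimal objective diverges with $N$, although the labels are noiseless and come from twelve neurons.

**Why there is no contradiction.** Heiss et al. (2021) fix the data before choosing the width. On a finite sample, finitely many neurons can imitate the bump exactly. Their kinks remain on the mainland between the sample points, where the loss does not see them.

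## 6 Conclusion

For deep networks, the infinitely wide layers in the definition of $P$ are needed even to evaluate $P$ at a finite network. The dependence of the sufficient width on the sample size cannot be replaced by a dependence on the target.

The relative gap that we obtain is small, and we do not know whether $P^{\rm fin}/P$ is bounded on finite networks. We also leave open whether a gap occurs with fewer than three inputs, and whether Theorem 4 holds for a single task.

## Appendix A. Proof of Theorem 3

### A.1 Upper Bounds

On $[-4,4]^2$ we have $g_0\le0$ and $g_1=g_0+1+x_1/2$. Moreover, $g_0\ge1$ if $\|x\|_\infty\ge5$, and $g_1\le0$ if $\|x\|_\infty\ge2$.

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $[-2,2]^2$ and is supported in $(-4,4)^2$. Put $\psi=(1+x_1/2)\chi$ and $g=g_0+\psi$. Then $g=g_1$ on the small square and $g=g_0$ outside the large one. In between, $g=(1-\chi)g_0+\chi g_1\le0$. Hence
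$$f_\eta=\sigma\big(\tfrac\eta2g(x)-\tfrac12|t|\big).\tag{2}$$

**Lemma 8.** *Both upper bounds of Theorem 3 hold.*

*Proof.* Fourier inversion in polar coordinates gives
$$\psi(x)=\int_{S^1}\varphi_s(s\cdot x)\,ds,\qquad\varphi_s(r)=\frac1{8\pi^2}\int_{\mathbb R}\hat\psi(\omega s)e^{i\omega r}|\omega|\,d\omega.$$
Both $\varphi_s$ and $\varphi_s'$ vanish at $-\infty$. Three integrations by parts give $\varphi_s''(r)=O((1+|r|)^{-3})$, uniformly in $s$. Thus $\varphi_s=\int\sigma(\cdot-r)\varphi_s''(r)\,dr$, and $\psi$ has a representation (1) of finite mass $\iint\sqrt{1+r^2}\,|\varphi_s''|\,dr\,ds$.

The argument of $\sigma$ in (2) therefore has a representation of mass $1+O(\eta)$, which costs $2+O(\eta)$. Let each of the other $L-2$ affine maps be multiplication by 1. This gives $P(f_\eta)\le L+C\eta$.

Next, $f_\eta=\sigma(\frac\eta2\max(g_0,g_1)-\frac12|t|)$. Take a fixed network with two ReLU layers for $\frac12\max(g_0,g_1)$. Multiply its three weight matrices by $\eta^{1/3}$ and its biases by $\eta^{1/3},\eta^{2/3},\eta$. This scales its output by $\eta$ and costs $O(\eta^{2/3})$. In parallel, three affine maps compute $-|t|/2$ at cost 3. Add the two outputs in one neuron of layer 3 and continue with weights 1. ∎

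### A.2 Lower Bound

Fix a finite network computing $f_\eta$, and define $\delta$ by $\sum_\ell\|W_\ell\|^2=L+\delta$. Write $W_1=(w,U)$, where $w$ is the column that reads $t$. Let $z_\ell(x)$ and $h_\ell(x)$ be the pre-activations and activations of layer $\ell$ at the input $(0,x)$.

Put $\Omega=\{g>0\}$. For $2\le\ell<L$, let $O_\ell(x)=\{j:z_{\ell,j}(x)<0\}$ if $\ell$ is a ReLU layer, and $O_\ell(x)=\emptyset$ otherwise.

**Lemma 9.** *We have $\delta\ge0$ and $\|U\|\le\sqrt\delta$. For $2\le\ell<L$ there is a vector $m_\ell$ with $\|m_\ell\|\le2\sqrt\delta$ such that, for all $x\in\Omega$:*

1. *the columns $O_\ell(x)$ of $W_{\ell+1}$ have joint norm at most $\sqrt\delta$;*
2. *column $k$ of $W_\ell$, restricted to the rows $O_\ell(x)$, has norm at most $m_{\ell,k}$.*

*Proof.* Fix $x\in\Omega$. By (2), the two one-sided $t$-derivatives at $(0,x)$ differ by 1. Each is a sum of weight products over a set of paths from the input $t$ to the output. Neither set contains a path through an $O_\ell(x)$.

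Let $A_\ell$ be the entrywise absolute value $|W_\ell|$, with the rows and columns of these neurons set to zero. Then $1\le A_L\cdots A_2|w|$. The AM–GM inequality gives $\|w\|^2+\sum_{\ell\ge2}\|A_\ell\|_{\rm op}^2\ge L$, that is,
$$\|U\|^2+\sum_{\ell\ge2}\big(\|W_\ell\|^2-\|A_\ell\|_{\rm op}^2\big)\le\delta.$$
Since $\|A_\ell\|_{\rm op}\le\|A_\ell\|$, the matrix $U$ and all deleted entries together have squared norm at most $\delta$. This proves everything except claim 2.

We also have $\|A_\ell\|_{\rm op}\le\||W_\ell|\|_{\rm op}$. If $q$ is a top right singular unit vector of $|W_\ell|$, it follows that $|W_\ell|=(|W_\ell|q)q^\top+E$ with $\|E\|^2\le\delta$. Neither $q$ nor $E$ depends on $x$. The rows $O_\ell(x)$ were deleted, so $|W_\ell|q$ has norm at most $\sqrt\delta$ on them. Take $m_{\ell,k}=\sqrt\delta\,|q_k|+\|E_{\cdot k}\|$. ∎

Let $h$ be continuous and piecewise linear on a segment $I$, parametrized by arc length. Extend it by constants beyond the ends of $I$. Write $\Delta h(x)$ for the jump of its derivative at $x$, and put $V(h)=\sum_{x\in I}|\Delta h(x)|$. This is a seminorm, and $|h'|\le V(h)/2$.

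**Lemma 10.** $V(\sigma(-z))\le2\sum_{x:\,z(x)<0}|\Delta z(x)|$.

*Proof.* The function $\sigma(-z)$ is the sum of $-z\mathbf 1_{(a,b)}$ over the components $(a,b)$ of $\{z<0\}$. Such a term has the kinks of $z$ inside $(a,b)$, and kinks of sizes $-z'(a+)\ge0$ and $z'(b-)\ge0$ at the ends. At an infinite end the slope is zero. The two end sizes add up to $\sum_{a<x<b}\Delta z(x)$. ∎

**Lemma 11.** *Let $\delta\le(4L)^{-2}$. Then $f_\eta(0,\cdot)=s+e$, where $s$ is a finite network with one hidden layer and $V(e)\le100L\delta^{3/2}$ on every segment $I\subset\Omega$.*

*Proof.* Put $n_\ell=h_\ell-z_\ell$. This equals $\sigma(-z_\ell)$ in a ReLU layer and zero in a linear layer. Expanding the layers $\ell\ge2$ gives the decomposition, with
$$s=W_L\cdots W_2h_1+\text{const},\qquad e=\sum_{\ell=2}^{L-1}W_L\cdots W_{\ell+1}n_\ell.$$

Fix $I$ and let $v_\ell=(V(h_{\ell,k}))_k$. Then $\|v_1\|\le2\|U\|\le2\sqrt\delta$. By Lemma 9(2),
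$$T_\ell:=\sum_{x\in I}\big\|\Delta z_\ell(x)|_{O_\ell(x)}\big\|\le\sum_km_{\ell,k}\,v_{\ell-1,k}\le2\sqrt\delta\,\|v_{\ell-1}\|.$$
By Lemma 10, the vector $(V(n_{\ell,j}))_j$ has norm at most $2T_\ell$. Hence
$$\|v_\ell\|\le(\|W_\ell\|+4\sqrt\delta)\,\|v_{\ell-1}\|.$$
Lemma 10, the Cauchy–Schwarz inequality at each kink, and Lemma 9(1) now give
$$V(W_L\cdots W_{\ell+1}n_\ell)\le2\sqrt\delta\;T_\ell\prod_{i\ge\ell+2}\|W_i\|\le8\delta^{3/2}\prod_{i\notin\{1,\ell,\ell+1\}}\big(\|W_i\|+4\sqrt\delta\big).$$
The last product has $L-3$ factors. By $y\le\exp(y-1)$ and $\|W_i\|\le(1+\|W_i\|^2)/2$, it is at most $\exp(\frac{3+\delta}2+4L\sqrt\delta)<12.5$. Sum over $\ell$. ∎

*Proof of the lower bound.* If $\delta>(4L)^{-2}$, the bound follows from $\eta\le L^{-2}$. Otherwise put $\varepsilon=100L\delta^{3/2}$ and $u=s-\frac\eta2g_0$. Then
$$u=-e\ \text{ on }\{\|x\|_\infty\ge5\},\qquad u=\tfrac\eta2(1+\tfrac12x_1)-e\ \text{ near }0.\tag{3}$$
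Up to an affine function, $u=\frac12\sum_kc_k|\nu_k\cdot x-r_k|$, with finitely many distinct lines and unit normals $\nu_k$.

Choose $\rho_1,\rho_2\in(5,6)$ such that no line passes through a corner of $Q=[-\rho_1,\rho_1]\times[-\rho_2,\rho_2]$ and no two lines meet on $\partial Q$. This is the step that needs finite width.

A line that meets $Q$ crosses two of its sides. On a horizontal side it gives $u$ a kink of size $|c_k\nu_{k,1}|$. If it crosses both vertical sides, its two kinks have total size $2|c_k\nu_{k,2}|\ge|c_k\nu_{k,1}|$, because its slope is at most $6/5$ in absolute value. Kinks of different lines lie at different points and cannot cancel. By (3) and Lemma 11 on the four sides,
$$\sum_{k:\ \text{line }k\text{ meets }Q}|c_k\nu_{k,1}|\le4\varepsilon.$$
So $\partial_1u$ varies by at most $4\varepsilon$ on $Q$.

By (3), $|\partial_1u|\le\varepsilon/2$ at generic points of the top side, and $\partial_1u\ge\eta/4-\varepsilon/2$ at generic points near 0. Hence $\eta\le20\varepsilon=2000L\delta^{3/2}$. The claim follows because $2000^{2/3}<160$. ∎

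## Appendix B. Proof of Theorem 4

We first turn the machine into a moment problem. We then encode that problem in the zero set of a ReLU layer. Finally, we build a target whose optimal networks must contain this layer. The choices below are subject to first-order conditions over the reals, so they can be made algebraic and found effectively (Tarski, 1951). The notation is independent of Appendix A.

An *even network* is a map whose components are finite linear combinations of absolute values of linear forms. An example is
$$\min(|a|,|b|)=|a|+|b|-\tfrac12|a+b|-\tfrac12|a-b|.$$
A *frame* $\mathcal U$ is a finite list of nonzero vectors. It is *Parseval* if $\sum_{u\in\mathcal U}uu^\top=I$, and *nonnegative on* a set if $u\cdot x\ge0$ there for all $u\in\mathcal U$. Its *mass* on a ray is the sum of $\|u\|^2$ over its vectors on that ray. We write
$$\Psi_{\mathcal U}(x)=\sum_{u\in\mathcal U}u\,|u\cdot x|,\qquad\Phi_{\mathcal U}(x)=\sum_{u\in\mathcal U}u\,\sigma(u\cdot x).$$

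### B.1 From Machines to Moment Problems

**Definition 12.** A *moment problem* consists of a positive definite matrix $M_0$ of size $n+1$ and finitely many triples $(s_j,V_j,q_j)$. Here $s_j\in\mathbb R^{n+1}$, $V_j\subset\mathbb R^n$ is a subspace, and $q_j$ is a scalar even network on $\mathbb R^n$. Write $\hat\xi=(1,\xi)$. An *$\varepsilon$-solution* is a finitely supported positive measure $\nu$ on $\mathbb R^n$ with $\int\hat\xi\hat\xi^\top d\nu=M_0$ and
$$\Big|\int(s_j\cdot\hat\xi)\,|\xi\cdot v|\,d\nu-q_j(v)\Big|\le\varepsilon\|v\|\quad\text{for all }j\text{ and all }v\in V_j.$$
It is *bounded* if it is supported in $\{\|\xi\|_1\le n\}$. A *solution* is a 0-solution.

**Lemma 13.** *From an input $c$ one can compute a moment problem, of size independent of $c$, such that:*

1. *It has a bounded $\varepsilon$-solution for every $\varepsilon>0$, and a bounded solution if the machine halts.*
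2. *If it has a solution $\nu$, the machine halts in fewer than $|\operatorname{supp}\nu|$ steps.*

*Proof.* Add a clock counter that every transition increments. Then give the halting state a transition to itself that changes nothing. Let $\alpha_t\in\mathbb R^k$ consist of a zeroth coordinate 1 followed by the counters at time $t$. Each transition $\tau$ acts on such vectors by a matrix $T_\tau$. The $\alpha_t$ are pairwise non-parallel up to the halting time.

*Step 1: functional equations.* For each transition, introduce an unknown function $h_\tau$ on $\mathbb R^k$, which must be a finite sum of terms $|a\cdot v|$. Let $\beta=1/(2\|c\|_1+6)$. For each state, require
$$\sum_{\tau\text{ leaving it}}h_\tau(v)-\frac12\sum_{\tau\text{ entering it}}h_\tau(T_\tau^\top v)=\begin{cases}\beta|\alpha_0\cdot v|&\text{for the initial state},\\0&\text{otherwise}.\end{cases}\tag{4}$$
If $\tau$ requires counter $i$ to be zero, add $h_\tau(e_i)=0$. If it requires that counter to be positive, add $h_\tau(e_i)=h_\tau(e_i-e_0)+h_\tau(e_0)$. By nonnegativity and the triangle inequality, these two equations hold term by term. So a term parallel to $\alpha_t$ can occur in $h_\tau$ only if $\alpha_t$ passes the test of $\tau$.

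Let $\tau_t$ be the transition taken at time $t$. Move the second sum in (4) to the right and compare kinks. Induction on $t$ shows that, in any solution, $h_{\tau_t}$ has a term parallel to $\alpha_t$. Hence the machine halts, in fewer steps than there are terms.

Conversely, the functions
$$h_\tau(v)=\beta\sum_{t:\,\tau_t=\tau}2^{-t}|\alpha_t\cdot v|$$
satisfy all the equations, and $\beta\sum_t2^{-t}\|\alpha_t\|\le1$. They reduce to finite sums if the machine halts. In any case, their truncations satisfy the tests exactly and (4) with arbitrarily small error.

*Step 2: one measure.* Replace each occurrence of an unknown by a fresh copy, and equate each copy with its original. With unknowns $h_1,\dots,h_m$, every equation now has the form $\sum_i\omega_ih_i(A_iv)=q(v)$ for all $v$. The tests use matrices $A_i$ of rank one.

Let $\xi=(b,a)$, where $b\in\mathbb R^m$ and $a=(a_0,\dots,a_m)\in(\mathbb R^k)^{m+1}$. Prescribe total mass $m+1$ and
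$$\int b_i\,d\nu=1,\qquad\int a\,d\nu=0,\qquad\int\xi\xi^\top d\nu=I.$$
This defines a positive definite $M_0$. Impose
$$\int|b_i|\,d\nu=1,\qquad\int b_i|a_{i'}\cdot v|\,d\nu=0\quad(i'\ne i),$$
and, for each functional equation,
$$\int\Big(\sum_{i=1}^m\omega_ib_i\Big)\Big|a_0\cdot v+\sum_{i=1}^ma_i\cdot A_iv\Big|\,d\nu=q(v).$$
All of these have the form required by Definition 12.

In a solution, $b\ge0$ on the support, and $b_i>0$ forces $a_{i'}=0$ for $i'\ne i$. Thus the functions $h_i(v)=\int b_i|a_i\cdot v|\,d\nu$ solve the functional equations, and each atom contributes at most one term. This proves claim 2.

For claim 1, write each $h_i$ from Step 1 as $\sum\omega|u\cdot v|$, with unit vectors $u$ and $\sum\omega\le1$. For each term, put mass $\omega/2$ at the two points with $b=e_i$, $a_i=\pm u$ and all other blocks zero. Put mass $1-\sum\omega$ at $b=e_i$, $a=0$. The second moment $\Sigma$ of $a$ so far satisfies $0\preceq\Sigma\preceq I$.

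Let $n'=k(m+1)$, and let $(\lambda_r,\zeta_r)$ be orthonormal eigenpairs of $I-\Sigma$. Put mass $1/(2n')$ at each point $b=0$, $a=\pm\sqrt{n'\lambda_r}\,\zeta_r$. The resulting measure is bounded, has the prescribed moments and reproduces the $h_i$. ∎

### B.2 Hiding a Moment Problem Behind a ReLU Layer

**Lemma 14.** *From a moment problem with $n\ge2$ one can compute an invertible $d_0\times d_0$ matrix $B$, even networks $\Psi^\circ,\Gamma:\mathbb R^{d_0}\to\mathbb R^{d_0}$ and an open convex cone $C_*$. Their sizes depend only on the size of the problem. With $C_0=\{x\in C_*:Bx>0\}$, the following hold.*

1. *$\Psi^\circ$ is the identity on $C_*$. For each $j$, some $x\in C_*$ has $(Bx)_j=0$ and all other coordinates of $Bx$ positive. The vectors $e_j,\ BB^\top e_j,\ (BB^\top)^2e_j$ are linearly independent.*
2. *A bounded $\varepsilon$-solution with $0\le\varepsilon\le1$ gives a Parseval frame $\mathcal U$ with $\sigma(B\Psi_{\mathcal U}-\varepsilon\Gamma)=\sigma(B\Psi^\circ)$.*
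3. *A Parseval frame $\mathcal U$ that is nonnegative on $C_0$ and satisfies $\sigma(B\Psi_{\mathcal U})=\sigma(B\Psi^\circ)$ gives a solution with at most $|\mathcal U|$ atoms.*

*Proof.* Add the trivial triples $(e_i,\{0\},0)$ for $0\le i\le n$. Then add $(-s_j,V_j,-q_j)$ for every triple. Let $J\ge2(n+1)$ be the resulting number of triples.

*Step 1: masks.* For $p=(t,v)\in\mathbb R^{1+n}$, put
$$g_j^\nu(p)=\int(s_j\cdot\hat\xi)\,|\hat\xi\cdot p|\,d\nu-q_j(v),\qquad\Omega=\{n\|v\|_\infty\le|t|\}.$$
For a bounded $\varepsilon$-solution, $g_j^\nu=\operatorname{sgn}(t)\,s_j^\top M_0p-q_j(v)$ on $\Omega$. In this expression, replace $\operatorname{sgn}(t)v_i$ by $\frac12(|t+v_i|-|t-v_i|)$, and replace each $|l\cdot v|$ by $\min(|l\cdot v|,\|l\|_1|t|)$. The result is an even network $g_j^\circ$ that equals $g_j^\nu$ on $\Omega$ and vanishes at $t=0$.

Let $Q_j$ be the orthogonal projection onto $V_j^\perp$, and define
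$$\kappa_j=\tfrac12|t|-\sum_i\min(|t|,n|v_i|)-\|Q_jv\|_1,\qquad\gamma=\sum_i\big(n|v_i|-\min(|t|,n|v_i|)\big).$$
We have $\gamma=0$ on $\Omega$, and $\gamma\ge\|v\|-|t|$ everywhere. Outside $\Omega$, $\kappa_j\le-\frac12(|t|+\|Q_jv\|_1)$.

The functions $g_j^\circ$ and $g_j^\nu$ have a computable Lipschitz bound $\Lambda$ that is uniform over bounded $\nu$. Comparing $p$ with $(0,v-Q_jv)$ shows that $g_j^\circ$ and $g_j^\nu-\varepsilon\gamma$ are at most $(\Lambda+1)(|t|+\|Q_jv\|_1)$. For large $K$, therefore,
$$g_j^\circ+K\kappa_j\le0\quad\text{and}\quad g_j^\nu-\varepsilon\gamma+K\kappa_j\le0\qquad\text{outside }\Omega.\tag{5}$$
We also take $K$ so large that $g_j^\circ+K\kappa_j>0$ at $p_0=(1,0)$. Write $K\kappa_j-q_j=\sum_{k=1}^Ac_{jk}|l_k\cdot p|$ with $l_k\cdot p_0\ge0$.

*Step 2: auxiliary neurons.* Let $x=(p,y,y',r)$ with $y,y'\in\mathbb R^A$ and $r\in\mathbb R^{J-n-1}$, so that $d_0=J+2A$. Take $H>\max|c_{jk}|$. Let the frame $\mathcal A$ consist of
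$$(l_k,e_k,-e_k,0),\quad\sqrt H\,(0,e_k,0,0),\quad\sqrt H\,(0,0,e_k,0),\quad(0,0,0,e_i).$$
Then $M=(M_0\oplus0)+\sum_{u\in\mathcal A}uu^\top$ is positive definite. Let $\mathcal U_\nu$ consist of $\mathcal A$ and the vectors $\sqrt{\nu(\{\xi\})}\,(\hat\xi,0,0,0)$. Its second moment is $M$.

Choose $a_{jk},a'_{jk}\ge1$ with $s_j\cdot l_k-a_{jk}+a'_{jk}=c_{jk}$. The first $J$ rows of a matrix $B_0$ are $(s_j,-a_j,-a_j',-\rho_j)$. Its other $2A$ rows are $(0,e_k,0,-\rho_j)$ and $(0,e_k,e_k,-\rho_j)$. Each row $j$ has its own entrywise positive vector $\rho_j$, chosen in Step 3.

For $j\le J$, coordinate $j$ of $B_0\Psi_{\mathcal U_\nu}$ equals
$$g_j^\nu+q_j+\sum_k\big(c_{jk}|l_k\cdot p+y_k-y_k'|-Ha_{jk}|y_k|-Ha'_{jk}|y'_k|\big)-\rho_j\cdot|r|.\tag{6}$$
This is at most $g_j^\nu+K\kappa_j$, with equality when $y,y',r$ vanish. The other coordinates are
$$|l_k\cdot p+y_k-y_k'|+H|y_k|-\rho_j\cdot|r|\quad\text{and}\quad H|y_k|+H|y_k'|-\rho_j\cdot|r|.\tag{7}$$
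Define $z^\circ$ by (6) and (7) with $g_j^\circ$ in place of $g_j^\nu$. Let $C_*$ be the cone on which $t>n\|v\|_\infty$ and $u\cdot x>0$ for all $u\in\mathcal A$. There $z^\circ(x)=B_0Mx$.

Let $\Gamma$ equal $\gamma$ in the first $J$ coordinates and zero in the others. If $p\in\Omega$, then $B_0\Psi_{\mathcal U_\nu}-\varepsilon\Gamma=z^\circ$. Otherwise the first $J$ coordinates of both maps are nonpositive by (5), and the other coordinates agree. Hence
$$\sigma(B_0\Psi_{\mathcal U_\nu}-\varepsilon\Gamma)=\sigma(z^\circ).$$

*Step 3: choice of the $\rho_j$.* For small $\tau>0$, the point $x^*=(p_0,2\tau\mathbf 1,\tau\mathbf 1,0)$ has $b_j:=z_j^\circ(x^*)>0$ for all $j$. Replacing its last block by $r>0$ gives a point of $C_*$ at which $z_j^\circ=b_j-\rho_j\cdot r$.

Let the $\rho_j/b_j$ be distinct positive unit vectors. At $r=b_j\rho_j/\|\rho_j\|^2$, coordinate $j$ vanishes and all others are positive. This persists under small changes of the matrix $\rho$ with rows $\rho_j$.

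The columns of $B_0$ that read $(p,y,y')$ are independent, by the last $2A$ rows and the trivial triples. So $B_0$ is invertible for generic $\rho$.

The matrix $G=B_0MB_0^\top$ is a fixed matrix plus $\rho\rho^\top$, and $\rho$ has at least three columns. Choose $\rho_0$ so that $\rho_0\rho_0^\top$ has three distinct eigenvalues with eigenvectors that have no zero entry. For large multiples of $\rho_0$, the vectors $e_j,Ge_j,G^2e_j$ are independent. This condition is Zariski open, so it holds for generic $\rho$. Perturb $\rho$ to satisfy both generic conditions.

*Step 4: recovering a solution.* Let $\mathcal U$ have second moment $M$, be nonnegative on $C_0=C_*\cap\{z^\circ>0\}$, and satisfy $\sigma(B_0\Psi_{\mathcal U})=\sigma(z^\circ)$.

For each $u\in\mathcal A$, one of the functions (7) has a kink along $u^\perp$ and is positive on a relatively open part of that hyperplane. Near that part it equals the corresponding coordinate of $B_0\Psi_{\mathcal U}$. Nonnegativity excludes vectors on the ray of $-u$. Comparing kinks therefore shows that $\mathcal U$ has mass $\|u\|^2$ on the ray of $u$.

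The remaining vectors of $\mathcal U$ have second moment $M_0\oplus0$, so they read only $p$. They are nonnegative near $p_0$, so their first coordinates are positive. Hence $\Psi_{\mathcal U}=\Psi_{\mathcal U_\nu}$ for a measure $\nu$ with moments $M_0$ and at most $|\mathcal U|$ atoms.

At $x=((0,v),0,0,0)$ with $v\in V_j$ we have $z_j^\circ=0$. By (6), $g_j^\nu(0,v)\le0$. The negated triple gives the reverse inequality, so $\nu$ is a solution.

Finally, change coordinates by $x\mapsto M^{1/2}x$ and $u\mapsto M^{-1/2}u$. Put $B=B_0M^{1/2}$ and $\Psi^\circ=B^{-1}z^\circ$. Frames with second moment $M$ become Parseval frames, and $BB^\top=G$. All three claims follow. ∎

### B.3 The Structure of Optimal Networks

**Lemma 15.** *Let $L\ge3$, let $S$ be a positive definite $d\times d$ matrix, and put $p^*=L\|S\|^2$. Let $F:\mathbb R^d\to\mathbb R^d$ be even and positively homogeneous, with $F(x)=S^{L-1}x$ on a nonempty open cone $C$. Then every finite network for $f(x)=\frac12F(Sx)$ costs at least $p^*$. If one costs exactly $p^*$, then*
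$$F=S\circ\Phi_{L-1}\circ S\circ\dots\circ\Phi_2\circ S\circ\Psi_{\mathcal U_1}.\tag{8}$$
*Here $\Phi_\ell=\Phi_{\mathcal U_\ell}$ for a ReLU layer and $\Phi_\ell=\mathrm{id}$ for a linear layer. Each $\mathcal U_\ell$ is Parseval, $S^{\ell-1}\mathcal U_\ell$ is nonnegative on $C$, and $|\mathcal U_1|$ is at most the width of layer 1. Conversely, any representation (8) with Parseval frames gives a network of cost $p^*$.*

*Proof.* We first recall the linear case. If $A_L\cdots A_1=S^L$, then $\sum\|A_\ell\|^2\ge p^*$. Equality forces $A_\ell=U_\ell SU_{\ell-1}^\top$, where $U_\ell^\top U_\ell=I_d$ and $U_0=U_L=I$.

Indeed, at a minimum each $A_\ell$ vanishes on the orthogonal complement of the range of $A_{\ell-1}\cdots A_1$. This reduces the problem to invertible $d\times d$ matrices. Stationarity under $(A_{\ell+1},A_\ell)\mapsto(A_{\ell+1}X^{-1},XA_\ell)$ gives $A_{\ell+1}^\top A_{\ell+1}=A_\ell A_\ell^\top$. Successive polar decompositions give the stated form.

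Now take a network for $f$. Since $f(x)=\lim_{R\to\infty}f(Rx)/R$, we may delete its biases. Choose a generic $x\in S^{-1}C$. Let $D_\ell^\pm$ be the diagonal 0–1 matrices of active neurons at $\pm x$, with $D_\ell^\pm=I$ for linear layers and for $\ell=L$. Then $D_1^+D_1^-=0$. Put
$$A_1^\pm=\pm\sqrt2D_1^\pm W_1,\qquad A_2^\pm=\sqrt2D_2^\pm W_2D_1^\pm,\qquad A_\ell^\pm=D_\ell^\pm W_\ell D_{\ell-1}^\pm\quad(\ell\ge3).$$
Both products equal $S^L$, and $\frac12(\|A_\ell^+\|^2+\|A_\ell^-\|^2)\le\|W_\ell\|^2$ for every $\ell$. This proves the lower bound.

In the case of equality, $A_\ell^\pm=W_\ell$ for $\ell\ge3$. Working down from $\ell=L$ gives $U_\ell^+=U_\ell^-=:U_\ell$ for $\ell\ge2$. Moreover,
$$W_1=\tfrac1{\sqrt2}(U_1^+-U_1^-)S,\qquad W_2=U_2SU_1^\top,\qquad U_1:=\tfrac1{\sqrt2}(U_1^++U_1^-).$$
The matrices $U_1^\pm$ are supported on disjoint rows, so $U_1^\top U_1=I$ and $W_2W_1=0$. Hence $W_2\sigma(W_1x')=\frac12U_2SU_1^\top|U_1Sx'|$ for all $x'$. Taking the nonzero rows of $U_\ell$ as $\mathcal U_\ell$ gives (8).

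The identities $D_\ell^\pm U_\ell^\pm=U_\ell^\pm$ give nonnegativity at $Sx$. The weights determine $U_{L-1},\dots,U_1$ independently of $x$, so nonnegativity holds on all of $C$.

For the converse, let $U_\ell$ have rows $\mathcal U_\ell$, with $U_\ell=I$ for linear layers. Take
$$W_1=\tfrac1{\sqrt2}\begin{pmatrix}U_1\\-U_1\end{pmatrix}S,\qquad W_2=\tfrac1{\sqrt2}U_2S\,(U_1^\top,\,U_1^\top),\qquad W_\ell=U_\ell SU_{\ell-1}^\top\quad(\ell\ge3).$$
These weights compute $f$ at cost $p^*$. ∎

### B.4 Construction of the Target

Apply Lemmas 13 and 14. Let layer $m\ge2$ be the second ReLU layer. Write the polar decomposition of $B$ as $B=OS_0^{m-1}$. Put $d=d_0+3$, $x=(x_0,x_1)\in\mathbb R^{d_0}\times\mathbb R^3$ and $S=S_0\oplus S_1$, where $S_1$ will be close to $I_3$.

Let $\zeta(\phi)=(1,\sqrt2\cos\phi,\sqrt2\sin\phi)$. For $k\ge3$ equally spaced angles, the vectors $\zeta(\phi)/\sqrt k$ form a Parseval frame. Assign an orthonormal system $\mathcal W_\ell$ to each ReLU layer, using no angle twice:

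- $\mathcal W_1$ consists of three vectors $(0,\zeta(\phi)/\sqrt3)$.
- $\mathcal W_m$ consists of three such vectors and the rows of $O$, padded with zeros.
- For $\ell>m$, $\mathcal W_\ell$ is an orthonormal basis whose last three coordinates are $d$ vectors $\zeta(\phi)/\sqrt d$. It exists because three orthonormal columns extend to an orthogonal matrix.

Define $F$ by (8), with the frames $\mathcal W_\ell$ for $\ell\ge2$ and with $(\Psi^\circ(x_0),0)+\Psi_{\mathcal W_1}(x)$ as the first map. Put $f_c(x)=\frac12F(Sx)$. Its size is independent of $c$.

Call the vectors $a=S^{\ell-1}w$, for $w\in\mathcal W_\ell$, the *normals*. Let
$$C=\{x:\ x_0\in C_*\text{ and }a\cdot x>0\text{ for all normals }a\}.$$
On $C$ we have $F(x)=S^{L-1}x$, so Lemma 15 applies. Put $e=(1,0,0)$.

**Lemma 16.** *The matrix $S_1$ can be chosen so that every normal $a$ has the following properties.*

1. *If its last block is nonzero, then $a\cdot(0,e)>0$.*
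2. *Some $x^*$ with $x_0^*\in C_*$ is orthogonal to $a$ and has positive product with all other normals.*
3. *It has nonzero components in three eigenspaces of $S$.*

*Proof.* Claim 1 holds for all $S_1$ near $I$. The normals with zero last block are the vectors $(B^\top e_j,0)$. For them, claim 3 follows from Lemma 14(1), since $B^\top B=S_0^{2m-2}$. For claim 2, take $x_0^*$ from Lemma 14(1) and let $x_1^*$ be a large multiple of $e$.

Now let $a$ belong to the angle $\phi$. The point $x_1=(1,-\cos\phi/\sqrt2,-\sin\phi/\sqrt2)$ satisfies $\zeta(\phi')\cdot x_1=1-\cos(\phi-\phi')$. This is zero for $\phi'=\phi$ and positive for all other angles. If $S_1$ is close to $I$ and $x_0^*\in C_0$ is small, a small adjustment of $x_1$ gives claim 2. For claim 3, let $S_1$ have three distinct eigenvalues and no eigenvector orthogonal to any of the chosen $\zeta(\phi)$. ∎

**Lemma 17.** *A finite network for $f_c$ with cost $p^*$ and first-layer width $n_1$ gives a solution of the moment problem with at most $n_1$ atoms.*

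*Proof.* Take the representation (8) from Lemma 15. Fix a normal $a=S^{\ell-1}w$ and its point $x^*$. Near $x^*$ the cone $C$ is a half-space. So each vector of $S^{i-1}\mathcal U_i$ either has positive product with $x^*$ or is a positive multiple of $a$.

Conjugate layer $i$ by $S^{i-1}$. Near $x^*$ it then acts as
$$x\mapsto x+\alpha_i\,\sigma(-a\cdot x)\,S^{2-2i}a,\qquad\alpha_i\ge0.$$
Put $\beta=2$ if $\ell=1$, and $\beta=1$ otherwise. Then $\alpha_\ell$ is $\beta$ times the mass of $\mathcal U_\ell$ on the ray of $w$. In the representation that defines $F$, only layer $\ell$ acts nontrivially near $x^*$, and its coefficient is $\beta$.

Compare the two representations at a nearby $x$ with $a\cdot x<0$. We obtain
$$\sum_ic_iS^{2-2i}a=\beta|a\cdot x|\,S^{2-2\ell}a,\qquad c_i\ge0,$$
where $c_iS^{2-2i}a$ is the displacement caused by layer $i$. By Lemma 16(3), the function $\sum_ic_is^{2(\ell-i)}$ takes the same value at three positive numbers $s$. It is strictly convex in $\log s$ unless $c_i=0$ for all $i\ne\ell$. So these $c_i$ vanish, the point reaches layer $\ell$ unchanged, and $\alpha_\ell=\beta$.

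Thus $\mathcal U_\ell$ has mass 1 on the ray of every $w\in\mathcal W_\ell$. By the Parseval identity, its other vectors are orthogonal to $w$. Therefore $\Phi_{\mathcal U_\ell}=\Phi_{\mathcal W_\ell}$ for $\ell\ge2$. The frame $\mathcal U_1$ consists of vectors on the rays of $\mathcal W_1$ and a Parseval frame $\mathcal U$ in $\mathbb R^{d_0}$.

Fix any $x_0$ and put $x=(x_0,Re)$ with $R$ large. If $x_0\in C_0$, then $x\in C$, so $\mathcal U$ is nonnegative on $C_0$. For arbitrary $x_0$, Lemma 16(1) shows that all neurons after layer $m$ are active in both representations. The outputs of layer $m$ therefore agree:
$$\sigma(B\Psi_{\mathcal U}(x_0))=\sigma(B\Psi^\circ(x_0)).$$
Apply Lemma 14(3). ∎

*Proof of Theorem 4.* The function $F$ depends on $\Psi^\circ$ only through $\sigma(B\Psi^\circ)$. Given a bounded $\varepsilon$-solution, Lemma 14(2) therefore lets us replace $\Psi^\circ$ by $\Psi_{\mathcal U}-\varepsilon B^{-1}\Gamma$. Without the second term, Lemma 15 gives a network of cost $p^*$. The second term needs a fixed number of additional first-layer neurons, with weights of size $O(\sqrt\varepsilon)$. So $f_c$ has a finite network of cost $p^*+O(\varepsilon)$.

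By Lemmas 13(1) and 15, $P^{\rm fin}(f_c)=p^*$, and this value is attained if the machine halts. Conversely, suppose that it is attained with first-layer width $n_1$. By Lemmas 17 and 13(2), the machine halts in fewer than $n_1$ steps. ∎
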